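# A Log-log Score for Attributing Tampered LLM Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-based attribution gives each candidate language model a score, such as log-perplexity, and credits the text to the best scorer. We ask how much tampering during generation any score can survive. Suppose two models have average next-token total variation distance at least $\delta$ and average entropy at most $h$. A direct comparison of the models survives a tampering rate of $\delta/2$. We prove that, on unrestricted vocabularies, the best score survives a rate of $(2+o(1))\delta^2/(h\log(1/\delta))$ as $\delta\to0$. This is attained by averaging the *logarithm of the surprisal*, with a correction, whereas every clipped log-perplexity is limited to $O(\delta^3/h)$. For each finite vocabulary we give an exact variational formula for the threshold, across which the worst-case error jumps from exponentially small to exponentially close to one. If only the log-probabilities of the observed tokens are available, the threshold is asymptotic to $\delta^2$ for direct comparisons and of order $\delta^4/h$ for scores.

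## 1. Introduction

An organization that approves some large language models (LLMs) and prohibits others needs to know which model wrote a document. A standard procedure computes a score for each candidate, using only the text and that candidate, and selects the lowest. Radvand, Duenyas and Tewari (2025) prove exponential error bounds for this procedure, both for log-perplexity and for a clipped, bias-corrected version of it.

Scoring models separately lets each provider evaluate its own model. On clean text it loses nothing, because a difference of log-perplexities is a normalized log-likelihood ratio. However, a user who expects an audit can overwrite some tokens as they are generated. Our question is how many overwrites it takes to defeat *every* score, and which score lasts longest.

**What remains unknown?** Optimal robust tests clip the likelihood *ratio*, and the resulting statistic is no longer a difference of two scores. Clipping each model's score is known to help in some settings. To our knowledge, it is not known whether clipping is the best repair, or how the answer depends on the models' entropy. The following example shows that there is an obstruction.

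**Example 1 (a cycle of authors).** Let tokens be strings of $T-1\ge1$ bits, and draw a uniformly random text whose length is a multiple of $T$. At position $n$, model $M_i$ reproduces the first $(i+n)\bmod T$ bits of the token and guesses the others. Given $M_{i-1}$ and $M_i$, the text is distributed as output of $M_i$, except at a fraction $1/T$ of the positions. The two models are at distance at least $1/2$ at every position. A robust score should therefore prefer $M_i$ to $M_{i-1}$ for every $i$. This is impossible, since $M_T=M_0$.

**Main contributions.** The table gives the largest tolerable tampering rate for an unrestricted vocabulary, fixed $h\ge1$ and $\delta\to0$. The entry $\delta/2$ is classical, and we establish the other three.

| | Full next-token distributions | Observed-token probabilities only |
|---|---|---|
| Direct comparison | $\delta/2$ | $\sim\delta^2$ |
| Separate scores | $\sim 2\delta^2/(h\log(1/\delta))$ | $\asymp\delta^4/h$ |

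*An exact threshold.* Cycles like that of Example 1 are the only obstruction. Sums of per-token scores are therefore as robust as arbitrary scores (Theorem 1).

*An optimal score.* A log-log score has the optimal order for every vocabulary size, and asymptotically the optimal constant (Theorem 2). Clipped log-perplexity falls short by an unbounded factor, whatever correction is added to it.

*The value of full distributions.* We determine what is lost when a provider reports only observed-token probabilities (Propositions 2 and 3).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the main theorems, Section 5 gives the tests, and Section 6 gives lower bounds for restricted tests. Section 7 concludes. Proofs are in Appendices A–D.

## 2. Literature review

**Attribution and detection.** We take the history-dependent text model and the average entropy along a text from Radvand et al. (2025), who leave adversarial guarantees open. The closest later work is Li, Chakraborty and Tewari (2026). For Markov sources under Huber contamination, they find the exact boundary for distinguishing a model from humans, using clipped likelihood ratios. They also give conditions under which clipping improves a given score. We optimize over all scores and allow arbitrary dependence on history.

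**Robust testing.** Direct comparisons go back to Huber (1965) and the Scheffé test (Devroye and Lugosi 2001). Bounded functions of the likelihood ratio tolerate Hellinger misspecification (Baraud, Birgé and Sart 2017; Modak, Balakrishnan and Suresh 2025). For independent samples, this already yields tolerance of order $\delta^2$ from observed-token probabilities. We find the exact threshold, including a converse.

**Scores.** Aiyer et al. (2026) formalize scores for generative models and show that perplexity cannot rank models by total variation. Rohatgi et al. (2025) prove limits for token-wise losses under sequence-level Hellinger misspecification. Our score belongs to the standard family of separable Bregman scoring rules (Gneiting and Raftery 2007). Its weight function and its optimality are the contribution here.

**Techniques.** The duality between cycles and potentials is familiar from Rochet (1987). Our hard instances use martingales of large variation, as in Mertens and Zamir (1977) and Neyman (2013). We amplify errors by the sequential coupling idea of Marton (1986).

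## 3. Problem Setup and Notation

The vocabulary $\mathcal X$ has size $K\ge2$. We allow $K=\infty$, meaning a countable vocabulary with finitely supported distributions. We write $\mathrm{TV}$ for total variation distance, $H$ for entropy in nats, $\log_+=\max\{\log,0\}$ and $L_\tau=\log(1/\tau)$. The symbol $\asymp$ hides universal constants.

**Author, rival and source.** A model $M$ assigns a next-token distribution $p_n^M$ to every prefix. Along the text $\mathbf Y=(Y_1,\dots,Y_N)$, write $p_n=p_n^A$ for the author $A$ and $q_n=p_n^B$ for its rival $B$. The token $Y_n$ is actually drawn from a distribution $g_n$, which may depend on the prefix and on the source's earlier private randomness. An instance is *admissible* if the following hold almost surely.

**Assumption 1 (tampering).** $\frac1N\sum_n\mathrm{TV}(g_n,p_n)\le\varepsilon$.

**Assumption 2 (distance).** $\frac1N\sum_n\mathrm{TV}(p_n,q_n)\ge\delta$, where $0<\delta<1$.

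**Assumption 3 (entropy).** $\frac1N\sum_nH(p_n)\le h$ and $\frac1N\sum_nH(q_n)\le h$, where $h>0$.

**Remark 1.** Assumption 1 covers a user who inspects each token and overwrites it with a conditional probability averaging at most $\varepsilon$. It includes adaptive Huber contamination. The model continues from the altered prefix, so edits made after generation are not covered.

**Tests.** A *pairwise test* receives the text and both models, in unknown order, and names one model. A *score* is any function $S_N(M,\mathbf y)$ with values in a totally ordered set. It errs unless $S_N(A,\mathbf Y)<S_N(B,\mathbf Y)$. It is *additive* if it has the form $\frac1N\sum_ns(p_n^M,y_n)$. A test or score is *local* if it sees only the text and the numbers $p_n^M(y_n)$.

**Breakdown points.** The breakdown point of a class is the supremum of those $\varepsilon$ for which some sequence of its members has worst-case error tending to zero as $N\to\infty$, with $\sup\emptyset=0$. We write $\varepsilon_{\rm P}$ and $\varepsilon_{\rm S}$ for pairwise tests and scores, and $\varepsilon_{\rm PL}$ and $\varepsilon_{\rm SL}$ for their local versions.

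For $h\ge\log2$ we have $\varepsilon_{\rm P}=\delta/2$. Indeed, with $F_n=\{p_n>q_n\}$, the Scheffé increments $\mathbf 1\{Y_n\in F_n\}-(p_n(F_n)+q_n(F_n))/2$ have average drift at least $\delta/2-\varepsilon$. Conversely, two coins at distance $\delta$ can both be tampered to their midpoint at rate $\delta/2$.

## 4. Breakdown point of scores

A *design* is a random triple $(g,p,q)$ of distributions together with a token $Y$ drawn from $g$. Its *cost* is $\mathbb E\,\mathrm{TV}(g,p)$, its *separation* is $\mathbb E\,\mathrm{TV}(p,q)$, and its *entropy* is $\max\{\mathbb EH(p),\mathbb EH(q)\}$. It is *balanced* if $(p,Y)$ and $(q,Y)$ have the same law.

**Theorem 1.** *For $K<\infty$, $\varepsilon_{\rm S}$ equals the minimum cost of a balanced design with separation at least $\delta$ and entropy at most $h$. Moreover, for some $c_0=c_0(\varepsilon,\delta,h,K)>0$:*

*(a) If $\varepsilon<\varepsilon_{\rm S}$, an additive score has error at most $e^{-c_0N}$ on every admissible instance.*

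*(b) If $\varepsilon>\varepsilon_{\rm S}$ and $N$ is large, every score has error at least $1-e^{-c_0N}$ on some admissible instance.*

*Proof.* See Appendix A.

**Theorem 2.** *Let $2\le K\le\infty$, $h<\infty$ and $\rho=\min\{1/\delta,(\log K)/h\}$.*

*(a) If $\log2\le h\le\log K$ and $\delta\le1/2$, then*
$$\varepsilon_{\rm S}\asymp\frac{\delta^2}{h(1+\log\rho)}.$$

*(b) If $h>0$ is fixed and $\rho\to\infty$, then*
$$\varepsilon_{\rm S}=(2+o(1))\frac{\delta^2}{h\log\rho}.$$

*The score of Section 5.1 attains both rates.*

*Proof.* See Appendix C.

Taking $h=\log K$ removes the entropy restriction and gives $\delta^2/\log K$. At bounded entropy, the vocabulary costs at most a factor of order $\log\log K$, and it stops mattering once $\log K$ exceeds $h/\delta$. The loss from $\delta$ to $\delta^2$ occurs even for $K=2$.

## 5. Statistical tests

### 5.1. The log-log score

For $c>0$ and $0<\tau<1$, define
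$$f(u)=u\big(c+\log_+(c/u)\big),\qquad w(u)=\frac1{f(\max\{u,\tau\})},\qquad\psi(u)=\int_u^1w,$$
and use the additive score
$$s(p,y)=\psi(p(y))+\sum_z\int_0^{p(z)}u\,w(u)\,du.\tag{1}$$
For $c=1$ and $p(y)\ge\tau$, the first term equals $\log(1-\log p(y))$. The second term makes the scoring rule proper. Put
$$\Gamma=\log\Big(1+\frac{L_\tau}c\Big)+\frac{2+\log_+(1/c)}c,$$
$$\varepsilon_0=\frac1{2\Gamma}\max\left\{\frac{(2\delta-\varepsilon)_+^2}{h+2c+Kf(\tau)},\ \frac{\big(2\delta-\varepsilon-4(1+h)/L_\tau\big)_+^2}{h+2c}\right\}.\tag{2}$$

**Proposition 1.** *If $\varepsilon<\varepsilon_0$, the score (1) has error at most*
$$\exp\left(-\frac{N(\varepsilon_0-\varepsilon)^2}{64\,\varepsilon_0}\right)$$
*on every admissible instance.*

*Proof.* See Appendix B.1.

The sensitivity of (1) to a token of surprisal $x$ decays like $1/x$. Since surprisal averages at most $h$, a signal of order $\delta^2/h$ survives. A forged token moves the sum of scores by only about $\log L_\tau$, compared with $L_\tau$ under clipping.

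### 5.2. Tests from observed-token probabilities

Let $t\in(0,1)$ solve $\delta=(1-t)/(1+t^2)$. Set $\beta=2/(1+2t-t^2)$ and
$$\zeta(\delta)=\frac{(1-t)^2}{2(1+t^2)}=\frac{1+2\delta-\sqrt{1+4\delta(1-\delta)}}4.$$
Define $\phi(a,a)=0$ and, for $a\ne b$,
$$\phi(a,b)=\operatorname{sign}(a-b)\left(1-\beta\,\frac{\min\{a,b\}}{\max\{a,b\}}\right).$$

**Proposition 2.** *(a) If $\varepsilon<\zeta(\delta)$, the test that names $M$ over $M'$ when $\sum_n\phi(p_n^M(Y_n),p_n^{M'}(Y_n))>0$ has error at most $e^{-2N(\zeta(\delta)-\varepsilon)^2}$. Assumption 3 is not needed.*

*(b) Let $h\ge1$, $\delta\le1/20$ and $K\ge1/\delta$. Take $L_\tau=\min\{4\log K,16h/\delta^2\}$. The local additive score $-\log\max\{p(y),\tau\}$ has exponentially small error whenever $\varepsilon<\delta^2/(8L_\tau)$.*

*Proof.* See Appendix B.2.

**Managerial implications.** Given a prohibited set $\mathcal A$ and an approved set $\mathcal B$, an auditor can flag a text when some member of $\mathcal A$ beats every member of $\mathcal B$. If the assumptions hold for all cross pairs, the Type I and Type II errors are at most $|\mathcal A|$ and $|\mathcal B|$ times the bounds above. What the providers report matters: at $\delta=0.1$, the Scheffé test tolerates 5% tampering, while $\zeta(\delta)$ is about 0.85%.

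## 6. Lower Bounds

The rates in Proposition 2 cannot be improved, and no correction makes clipping competitive with (1).

**Proposition 3.** *(a) Let $K=\infty$. Without Assumption 3, $\varepsilon_{\rm PL}=\zeta(\delta)$ for every $\delta$. For each fixed $h>\log2$, $\varepsilon_{\rm PL}\sim\delta^2$ as $\delta\to0$.*

*(b) Under the conditions of Proposition 2(b),*
$$\varepsilon_{\rm SL}\asymp\frac{\delta^2}{\min\{\log K,\ h/\delta^2\}}.$$

*(c) Let $K=\infty$, $h\ge1$ and $\delta\le1/40$. For every $\tau\in(0,1)$ and every real function $r$, the additive score $-\log\max\{p(y),\tau\}+r(p)$ has breakdown point at most $C\delta^3/h$, where $C$ is universal.*

*Proof.* See Appendix D.

Part (a) applies to likelihood ratios clipped at levels fixed in advance. Part (c) includes the bias-corrected clipped score of Radvand et al. (2025).

## 7. Conclusion

Scoring models separately is free on clean text and costly under tampering. The cost is governed mainly by entropy, and the logarithm of the surprisal minimizes it asymptotically.

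These are worst-case results, and we report no experiments. The gaps between different scores widen with the vocabulary and may be modest at present sizes. Edits made after generation, and the leading constant in Proposition 3(b), are not treated here.

# Appendices

We use the Azuma–Hoeffding inequality in the following form. Suppose each adapted variable $X_n$ lies in a predictable interval of length $\ell$, and the conditional means average at least $\kappa>0$ almost surely. Then
$$\mathbb P\Big(\sum_{n\le N}X_n\le0\Big)\le e^{-2N\kappa^2/\ell^2}.\tag{3}$$

## A. Proof of Theorem 1

We first turn a balanced design into an attack. A separation argument then produces a score whenever no such design exists.

Call a design *strictly feasible* if it is finitely supported, with cost below $\varepsilon$, separation above $\delta$ and entropy below $h$. Drawing $N$ independent triples from it defines a source and two models that ignore history. By the law of large numbers, for some $\gamma>0$ these satisfy Assumptions 1–3 on every text, with $\varepsilon-\gamma$ in place of $\varepsilon$, with probability tending to one.

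To *relabel* a design, apply a uniformly random permutation to the finitely many tokens it uses. This preserves strict feasibility and the law of $(p(Y),q(Y))$, and makes $Y$ independent of that pair.

**Lemma 1.** *If a strictly feasible design is balanced, the conclusion of Theorem 1(b) holds. If it only satisfies $p(Y)\overset d=q(Y)$, that conclusion holds for local scores.*

*Proof. Step 1: a cycle.* Put $U=(p,Y)$ and $U'=(q,Y)$. In the local case, relabel first and put $U=(p(Y),Y)$ and $U'=(q(Y),Y)$. In both cases $U\overset d=U'$.

The law of $(U',U)$ is thus a circulation on a finite directed graph, so it is a mixture of uniform laws on the edges of directed cycles. Choose a cycle from this mixture and traverse it from a uniform starting point. This gives $U_0,U_1,\dots$ with $(U_{i-1},U_i)\overset d=(U',U)$ and $U_T=U_0$, where $T$ is a common multiple of the cycle lengths.

Take $N$ independent copies of this sequence, forming vectors $\mathbf U_i$. On models that ignore history, the score is a function $\Phi$ of such a vector. The inequalities $\Phi(\mathbf U_i)<\Phi(\mathbf U_{i-1})$ cannot all hold for $1\le i\le T$, and they have equal probabilities. Hence the error, averaged over $N$ independent triples, is at least $1/T$.

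For large $N$ we can therefore fix triples that are admissible with budget $\varepsilon-\gamma$ and whose error event $E$ satisfies $G(E)\ge1/(2T)$, where $G=\prod_ng_n$.

*Step 2: amplification.* Let $g_n'$ be the next-token distributions of $G'=G(\cdot\mid E)$. Put $v_n=\mathrm{TV}(g_n',g_n)$ and
$$b_n=\sum_z\sqrt{g_n(z)g_n'(z)}\le\sqrt{1-v_n^2}\le e^{-v_n^2/2}.$$
Under $G'$, the product $\prod_nb_n^{-1}\sqrt{g_n(Y_n)/g_n'(Y_n)}$ has mean one and equals $\sqrt{G(E)}\prod_nb_n^{-1}$. Thus $\mathbb E_{G'}\exp(\sum_nv_n^2/2)\le\sqrt{2T}$, and
$$G'\Big(\sum_nv_n>\gamma N\Big)\le\sqrt{2T}\,e^{-\gamma^2N/2}.$$

Each $v_n$ is determined by the prefix. Let the source use $g_n'$ while $v_1+\dots+v_n\le\gamma N$, and $g_n$ afterwards. This source is admissible, and it produces $E$ with probability at least $1-\sqrt{2T}e^{-\gamma^2N/2}$. ∎

*Proof of Theorem 1.* Let $\mu_0$ be the design in which $p,q$ are two distinct point masses in random order and $g$ is their average. It is balanced, with separation 1 and entropy 0. The minimization therefore has a nonempty, weakly compact feasible set. Call its minimum $\varepsilon^*$.

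Suppose $\varepsilon<\varepsilon^*$. Designs with cost at most $\varepsilon$, separation at least $\delta$ and entropy at most $h$ form a compact convex set $\mathcal M$. The map sending a design to $\operatorname{law}(q,Y)-\operatorname{law}(p,Y)$ is affine and weak-* continuous, and it does not vanish on $\mathcal M$. By Hahn–Banach separation, there are a continuous $s$ and a $\kappa>0$ with
$$\mathbb E[s(q,Y)-s(p,Y)]\ge\kappa\quad\text{throughout }\mathcal M.$$
On an admissible instance, the empirical law of $(g_n,p_n,q_n)_{n\le N}$ lies in $\mathcal M$ almost surely. Since $s$ is bounded, (3) gives exponentially small error.

Suppose $\varepsilon>\varepsilon^*$. Mix a minimizer with a little of $\mu_0$ to make all three constraints strict. Round $p$ and $q$ by the same sufficiently fine finite-valued map, which preserves balance and strictness. Then replace $g$ by its conditional mean given the rounded pair. This preserves the law of $(p,q,Y)$ and, by convexity, does not increase the cost. Lemma 1 now applies. Hence $\varepsilon_{\rm S}=\varepsilon^*$, and (a) and (b) follow. ∎

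## B. Statistical test proofs

Put $\theta(p)=\sum_z\min\{p(z),\tau\}$. Since $u\log(e/u)$ increases on $[0,1]$, we have $\min\{u,\tau\}\log(e/\tau)\le u\log(e/u)$. Therefore
$$\theta(p)\le\min\{K\tau,\ (1+H(p))/L_\tau\}.\tag{4}$$

### B.1. Proof of Proposition 1

We bound the effect of tampering, then the signal, then the variance. The definitions give $uw(u)\le1/c$. Substituting $u=e^{-x}$ gives
$$\psi(0)\le\frac1c+\int_0^{L_\tau}\frac{dx}{c+(x+\log c)_+}\le\Gamma-\frac1c.$$

*Step 1: tampering.* Fix a position and omit its index. Define
$$d(a,b)=\int_a^b(u-a)w(u)\,du\ge0,\qquad D(g,q)=\sum_zd(g(z),q(z)).$$
The increment $X=s(q,Y)-s(p,Y)$ has conditional mean
$$\Delta=\sum_z\int_{p(z)}^{q(z)}(u-g(z))w(u)\,du=D(g,q)-D(g,p).$$
We have $d(a,b)\le(b-a)/c$ for $a\le b$, and $d(a,b)\le(a-b)\psi(0)$ for $a>b$. Let $g^\circ=\min\{g,p\}$ coordinatewise. Replacing $g$ by $g^\circ$ in the integral formula changes $\Delta$ by at most $\psi(0)\mathrm{TV}(g,p)$, and $D(g^\circ,p)\le\mathrm{TV}(g,p)/c$. Hence
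$$D(g,p)\le\Gamma\,\mathrm{TV}(g,p),\qquad\Delta\ge D(g^\circ,q)-\Gamma\,\mathrm{TV}(g,p).\tag{5}$$

*Step 2: signal.* Put $v=q-g^\circ$ and $u_x=(1-x)g^\circ+xq$. Then
$$D(g^\circ,q)=\int_0^1x\sum_zv(z)^2w(u_x(z))\,dx,\qquad\|v\|_1\ge2\mathrm{TV}(p,q)-\mathrm{TV}(g,p).$$

The function $F(u)=u\log_+(c/u)$ is subadditive, because $F(u)/u$ is nonincreasing. For $\sigma,a\in[0,1]$,
$$F(\sigma a)\le\sigma a\log(1/a)+a\sigma\log_+(c/\sigma)\le\sigma a\log(1/a)+ca/e.$$
Apply this to $xq(z)$ and to $(1-x)g^\circ(z)=\sigma p(z)$, where $\sigma\le1-x$. We obtain
$$\sum_zf(u_x(z))\le2c+(1-x)H(p)+xH(q).$$
The right side averages at most $h+2c$ over positions.

For $\lambda\ge0$, use $v^2w\ge2\lambda|v|-\lambda^2/w$ and $1/w(u)\le f(u)+f(\tau)$. The average of $D(g^\circ,q)$ over positions is then at least
$$\lambda(2\delta-\varepsilon)-\tfrac12\lambda^2\big(h+2c+Kf(\tau)\big).$$

Alternatively, use the first of these inequalities only where $u_x(z)>\tau$, and use $v^2w\ge0$ elsewhere. This removes the term $Kf(\tau)$. It loses at most $2\lambda(\theta(p)+\theta(q))$, because in each coordinate
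$$|v|\int_0^1\mathbf 1\{u_x\le\tau\}\,dx=|\min\{q,\tau\}-\min\{g^\circ,\tau\}|.$$
By (4), the average is therefore also at least
$$\lambda\big(2\delta-\varepsilon-4(1+h)/L_\tau\big)-\tfrac12\lambda^2(h+2c).$$
Optimizing $\lambda$ in both bounds and using (5), we get
$$\frac1N\sum_n\Delta_n\ge\Gamma(\varepsilon_0-\varepsilon).\tag{6}$$

*Step 3: variance.* For $a,u\in[0,1]$ we have $a|\psi(u)-\psi(a)|\le2\Gamma|u-a|$. If $u\ge a/2>0$, this holds because $w\le2/(ca)$ between $u$ and $a$. Otherwise it holds because $a\le2|u-a|$. Multiplying by $2w(u)$ and integrating between $a$ and $b$ gives
$$a(\psi(b)-\psi(a))^2\le4\Gamma d(a,b).$$
Up to a predictable constant, $X$ is the difference of $\psi(q(Y))-\psi(g(Y))$ and $\psi(p(Y))-\psi(g(Y))$. By (5),
$$\operatorname{Var}X\le8\Gamma\big(D(g,q)+D(g,p)\big)\le8\Gamma\big(\Delta+2\Gamma\,\mathrm{TV}(g,p)\big).$$

Also $|X-\Delta|\le2\Gamma$. Take $\alpha=(\varepsilon_0-\varepsilon)/(4\varepsilon_0)$ and $\eta=\alpha/(8\Gamma)$. Since $e^x\le1+x+x^2$ for $x\le1$, conditionally on the past,
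$$\log\mathbb Ee^{-\eta X_n}\le-\eta\big[(1-\alpha)\Delta_n-2\alpha\Gamma\,\mathrm{TV}(g_n,p_n)\big]=:-k_n.$$
Thus $\exp\sum_n(k_n-\eta X_n)$ has mean at most one. By (6), almost surely,
$$\frac1N\sum_nk_n\ge\frac\alpha8\big[\varepsilon_0-\varepsilon-\alpha(\varepsilon_0+\varepsilon)\big]\ge\frac{(\varepsilon_0-\varepsilon)^2}{64\varepsilon_0}.$$
An error means $\sum_nX_n\le0$, so Markov's inequality completes the proof. ∎

### B.2. Proof of Proposition 2

*(a)* Since $1<\beta<2$, we have $|\phi|\le1$. For $a>0$ and $u=b/a$,
$$\phi(a,b)\ge1-\beta+\beta(1-u)_+-\beta t^2(u-1)_+.$$
This is an equality for $u<1$ and is clear for $u=1$. For $u>1$ it reduces to $1/u+t^2u\ge2t$. Taking expectations under $p$ gives
$$\mathbb E_p\,\phi(p(Y),q(Y))\ge1-\beta+\beta(1-t^2)\mathrm{TV}(p,q).$$
Substitution shows that $1-\beta+\beta(1-t^2)\delta=2\zeta(\delta)$. Replacing $p$ by $g$ changes the mean by at most $2\mathrm{TV}(g,p)$. Apply (3) with $\kappa=2(\zeta(\delta)-\varepsilon)$ and $\ell=2$.

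*(b)* Write $\bar p=\max\{p,\tau\}$ and $\bar q=\max\{q,\tau\}$. In coordinates with $p\le\tau$,
$$p\log(\bar p/\bar q)\ge-p(\bar q-\tau)/\tau\ge-q.$$
In the other coordinates, $-\log(1-x)\ge x+x_+^2/2$ gives
$$p\log(\bar p/\bar q)\ge p-q-\tau+(p-\bar q)_+^2/(2p).$$
Moreover, $\sum_z(p-\bar q)_+\ge\mathrm{TV}(p,q)-\theta(p)$. Summing and applying Cauchy–Schwarz,
$$\mathbb E_p\log(\bar p/\bar q)\ge\tfrac12\big(\mathrm{TV}(p,q)-\theta(p)\big)_+^2-\theta(p)\ge\tfrac12\mathrm{TV}(p,q)^2-2\theta(p).$$
By (4) and the choice of $\tau$, the average of $\theta(p_n)$ is at most $\delta^2/8$. The increments lie in $[-L_\tau,L_\tau]$, so their average drift is at least $\delta^2/4-2L_\tau\varepsilon$. Apply (3). ∎

## C. Proof of Theorem 2

We first choose the parameters of the score. We then build balanced designs that reveal a token quickly while its entropy is high and slowly once it is low.

### C.1. Achievability

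For (a), let $c=h$ and assume $\varepsilon\le\delta$. If $\log K\le h/\delta$, take $\tau=K^{-2}$, so that $Kf(\tau)\le h+1$. Otherwise take $L_\tau=8(1+h)/\delta$. In both cases $L_\tau/c\le20\rho$, and (2) gives
$$\varepsilon_0\ge\frac{\delta^2}{24h\,(4+\log(1+20\rho))}.$$

For (b), fix $c<1/2$ and assume $\varepsilon=O(\delta^2)$. If $\log K\le h/\delta$, take $\tau=K^{-2}$, so that $Kf(\tau)\to0$. Otherwise take $L_\tau=(1+h)/(c\delta)$. In both cases $\Gamma=\log\rho+O(1)$, and
$$\varepsilon_0\ge(1-o(1))\frac{(2-4c)^2\delta^2}{2(h+2c)\log\rho}.$$
Now let $c\downarrow0$.

### C.2. Balanced designs

Let $v_k(m)$ be the expected maximum of $k$ independent $\mathrm{Bin}(m,1/2)$ variables, minus $m/2$.

**Lemma 2.** *Let $k^d\le K$, let $m_1,\dots,m_d$ be positive integers, and let $0<V\le\sum_jv_k(m_j)$. If*
$$\delta\Big(1+\sum_jm_j\Big)\le V\qquad\text{and}\qquad\delta\log k\sum_jjm_j\le hV,\tag{7}$$
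*then $\varepsilon_{\rm S}\le\delta/V$.*

*Proof.* Draw independent fair bits $\xi_i(z)$ for $i\le m$ and $z\le k$. Let $Z$ be the first maximizer of $\sum_i\xi_i(z)$, and let $Q_i$ be its law given $\xi_1,\dots,\xi_i$. Then
$$\sum_i\mathbb E\,\mathrm{TV}(Q_i,Q_{i-1})\ge\sum_i\mathbb E\langle Q_i-Q_{i-1},\xi_i\rangle=\sum_i\big(\mathbb E\xi_i(Z)-\tfrac12\big)=v_k(m).$$

Let the token $Y$ consist of $d$ independent digits of this kind, digit $j$ using $m_j$ steps. Reveal the digits in the order $d,d-1,\dots,1$. Write $P_0,\dots,P_m$ for the successive conditional laws of $Y$, where now $m=\sum_jm_j$. These are product measures, so their total expected variation is at least $V$. While digit $j$ is being revealed, the entropy is at most $j\log k$. The final law $P_m$ is a point mass.

With probability $\delta/V$ each, choose $(g,p,q)$ to be one of
$$(P_i,P_i,P_{i-1})\quad(1\le i\le m),\qquad(P_m,P_0,P_m).$$
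In each case $Y$ has conditional law $g$. With the remaining probability, which is nonnegative by (7), let $g=p=q$ be a fixed point mass.

Both $p$ and $q$ run through $P_0,\dots,P_m$ with equal weights, so the design is balanced. Its separation is at least $\delta$, and its entropy is at most $h$ by (7). Only the triple $(P_m,P_0,P_m)$ contributes to the cost, which is thus at most $\delta/V$. Apply Theorem 1 on $k^d$ tokens. Enlarging the vocabulary cannot increase $\varepsilon_{\rm S}$. ∎

We need two estimates of $v_k$. If $W$ is a sum of $2m$ random signs, Hölder's inequality gives
$$v_2(m)=\tfrac14\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{4(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt m}5.$$
By the central limit theorem and uniform integrability, $v_k(m)/\sqrt m$ tends to half the expected maximum of $k$ independent standard Gaussians. This limit is asymptotic to $\sqrt{(\log k)/2}$ as $k\to\infty$.

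### C.3. Converse

*(a)* Let $b=\lfloor h/\log2\rfloor\ge h/2$. Suppose first that $\delta>1/40$, so $\rho\le40$. A uniformly random position in Example 1, with $T=b+1$, gives a balanced design on $2^b\le K$ tokens. Its separation is at least $1/2$, its entropy is at most $h$, and its cost is at most $1/T\le1/h$. This suffices.

For $\delta\le1/40$, take $k=2$ and
$$a=\frac b{20\delta},\quad d=\min\{\lfloor\log_2K\rfloor,\lfloor a/2\rfloor\},\quad m_j=\Big\lceil\frac{a^2}{(b+j)^2}\Big\rceil,\quad\Lambda=\sum_{j=1}^d\frac1{b+j}.$$
Then $b\le d\le a/2$, so $m_j\le2a^2/(b+j)^2$. Consequently,
$$1+\sum_jm_j\le4a^2\Lambda/b,\qquad\sum_jjm_j\le2a^2\Lambda.$$
Thus (7) holds with $V=a\Lambda/5$, and $\varepsilon_{\rm S}\le100\delta^2/(b\Lambda)$. Finally, $d/b\ge\rho/80$, so
$$\Lambda\ge\max\{1/2,\log(d/2b)\}\ge\max\{1/2,\log(\rho/160)\}.$$
This is at least a universal multiple of $1+\log\rho$.

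*(b)* Fix $\eta\in(0,1)$. Choose $k$ and $m_0\ge1/\eta$ such that $v_k(m)\ge\kappa\sqrt m$ for all $m\ge m_0$, where $\kappa^2=(1-\eta)(\log k)/2$. Take
$$a=\frac{h\kappa}{(1+\eta)\delta\log k},\qquad d=\min\{\lfloor\log_kK\rfloor,\lfloor a/\sqrt{m_0}\rfloor\},\qquad m_j=\lceil a^2/j^2\rceil.$$
Then $m_0\le m_j\le(1+\eta)a^2/j^2$, and $\Lambda=\sum_{j\le d}1/j\sim\log\rho$. Set $V=\kappa a\Lambda$.

The second condition in (7) holds by the choice of $a$. The first holds eventually, since its left side is $O(\delta a^2)=O(a)=o(V)$. Therefore
$$\varepsilon_{\rm S}\le\frac{1+\eta}{1-\eta}\cdot\frac{2\delta^2}{h\Lambda}.$$
Let $\eta\downarrow0$. ∎

## D. Proof of Proposition 3

Achievability in (a) and (b) follows from Proposition 2 and $\zeta(\delta)\sim\delta^2$. It remains to construct attacks.

### D.1. Local pairwise tests

It suffices to find a strictly feasible design in which $(p(Y),q(Y))$ is exchangeable. After relabeling and drawing $N$ independent triples, the input of a local test has the same law whichever model is presented first. Its worst-case error is then at least $1/2-o(1)$.

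Fix $t\in(0,1)$, an even $k\ge2$ and an integer $r\ge1$. Round $kt/(1+t)$ randomly, without bias, to an adjacent integer $n_1$, and put $n_2=k-n_1\ge n_1$. Let $Z$ be the largest possible value of $tn_1+n_2$. Define $u$ and $\omega$ by $\omega=(1-t)u/r$ and $uZ+\omega=1$. Assign the probabilities $(p(z),q(z))$ as follows:

- $(u,tu)$ to $n_1$ tokens, and $(tu,u)$ to $n_2$ tokens;
- $(\omega,0)$ to $r(n_2-n_1)+1$ tokens, and $(0,\omega)$ to one token;
- the common value $u(Z-tn_1-n_2)$ to one further token.

Both $p$ and $q$ sum to one. Obtain $g$ from $p$ by moving half the mass of each $(\omega,0)$ token to the $(0,\omega)$ token. Since $\mathbb En_1=t\,\mathbb En_2$, the observed pair is exchangeable. The separation and cost are, respectively,
$$\frac{(1-t)uk}{1+t}+\omega\qquad\text{and}\qquad\frac{(1-t)^2uk}{2(1+t)}+\frac\omega2.$$

As $k\to\infty$, we have $uk\to(1+t)/(1+t^2)$ and $\omega\to0$. The two quantities tend to $(1-t)/(1+t^2)$ and $(1-t)^2/(2(1+t^2))$. Taking $t$ slightly below its value in Section 5.2 proves $\varepsilon_{\rm PL}\le\zeta(\delta)$ without Assumption 3.

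For bounded entropy, take $k=2$, $r=\lceil(1-t)^{-2}\rceil$ and $t\to1$. The separation is asymptotic to $(1-t)/2$ and the cost to $(1-t)^2/4$. Two tokens have probabilities tending to $1/2$, and the other $O(r)$ tokens have total mass $O(1-t)$. The entropy therefore tends to $\log2<h$, which proves the second claim. ∎

### D.2. Local scores

Put $\sigma=5\delta$, $t=1-\sigma$,
$$R=\min\{\lfloor\log_2K\rfloor-2,\ \lfloor h/(4\sigma^2)\rfloor\}\ge2,\qquad a=\sigma/R.$$
Use three kinds of triple.

- With probability $1/2$, $g=p=q$ is a point mass.
- With probability $t/2$, $g=p=(1/2,t/2,\sigma/2)$ and $q=(t/2,1/2,\sigma/2)$.
- With probability $\sigma/2$, one token has probabilities $(t/2,1/2)$, one has $(t/2-a,t/2-a)$, and the others form a ladder.

Rung $j$ of the ladder, for $0\le j\le R$, has $2^j$ tokens, each with $p$-probability $a2^{-j}$. On rungs $j<R$, set $q=p/2$. On rung $R$, let $q$ give mass $a$ to one token and zero to the others. The distribution $g$ moves all the $p$-mass of rung $R$ to that token and otherwise equals $p$. All distributions sum to one, and $2^{R+1}+1\le K$ tokens are used.

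The pair $(p(Y),q(Y))$ takes each of the values $(1/2,t/2)$ and $(t/2,1/2)$ with probability $t/4$. On the ladder it is uniform over the edges of the cycle
$$a\to a/2\to\dots\to a2^{-R}\to a.$$
In all other cases its coordinates agree. Hence $p(Y)\overset d=q(Y)$.

The separation is at least $\sigma/4>\delta$. The ladder has mass at most $2\sigma$ under both $p$ and $q$, so the entropy is at most
$$\tfrac12\log3+\sigma^2(R+1)\log2\le0.55+3h/8<h.$$
The cost is at most $\sigma^2/(2R)$, and $R\asymp\min\{\log K,h/\delta^2\}$. Lemma 1 completes the proof. ∎

### D.3. Corrected clipped scores

In both cases below, the models and the source use the same distributions at every position.

Suppose $L_\tau\le h/(4\delta)$. Let $p$ and $q$ give mass $1-\delta$ to a common token and spread the rest uniformly over disjoint sets of $\lceil1/\tau\rceil$ tokens. Their distance is $\delta$, and their entropies are at most $0.14+h/4\le h$. Their clipped probabilities coincide, so their scores differ by a constant. One of the two authors therefore fails to win on any text, even without tampering.

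Suppose $L_\tau>h/(4\delta)\ge10$. Put $\gamma=\sqrt\tau$ and
$$p=\big((1-\gamma)(\tfrac12+\delta),\ (1-\gamma)(\tfrac12-\delta),\ \gamma,\ 0\big).$$
Obtain $q$ by swapping the first two coordinates and swapping the last two. The distance is at least $\delta$, and both entropies are below 1. By symmetry we may assume $r(q)\le r(p)$.

Let $g$ draw from $p$ with probability $1-\varepsilon$ and otherwise output the fourth token. Then
$$\mathbb E_g[s(q,Y)-s(p,Y)]\le9\delta^2+(\gamma-\varepsilon)L_\tau/2.$$
By the law of large numbers, the error tends to one whenever $\varepsilon>18\delta^2/L_\tau+\gamma$. Since $e^{-x}\le6/x^3$, this threshold is at most
$$72\delta^3/h+e^{-h/(8\delta)}\le3144\,\delta^3/h.\qquad∎$$
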